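# On the number of samples needed for robust functional observability of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear function of the state can sometimes be reconstructed from fewer output samples than the state itself. We ask how many samples are needed if reconstruction must remain possible under small, known perturbations of the sampling instants. For functionally observable continuous-time linear time-invariant systems with $q$ outputs, we show that this number $\kappa$ satisfies
$$\mu-\frac{(q-1)(q-2)}{2q}\le\kappa\le\mu+\frac{q-1}{2},$$
where $\mu$ is a max–min ratio of dimensions over invariant subspaces. Both bounds are attained for every $q$. Moreover, $\kappa=\lceil\mu\rceil$ if $q\le2$ or if the eigenvalues are nonresonant. A discrete-time version holds under a nondegeneracy condition on the eigenvalues. As an application, we obtain a matching criterion for target nodes in networks with self-loops and generic weights.

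## I. INTRODUCTION

Monitoring a large dynamical system often requires only a few of its variables. Whether the outputs determine these variables is the subject of functional observability [1], which is particularly useful for networks [2]. When measurements are expensive, as with laboratory tests or transmissions over a shared channel, one also wants to know how often the outputs have to be read.

For the full state, sufficient numbers of irregular samples were given in [3], [4] for continuous time and in [5] for discrete time. The continuous-time systems of order $n$ for which any $n$ samples suffice were characterized in [6], and sample counts for optimal noisy reconstruction from a scalar output were studied in [7]. Krauss, Lopez and Müller [8] introduced sample-based functional observability and gave a rank test for a given sampling sequence. They also found special functions for which part of the spectrum can be ignored when designing the sequence, so that fewer samples suffice. This raises a question that, to our knowledge, has not been addressed: how many samples does an arbitrary linear function of the state need? We study this question for sampling sequences that do not rely on exact timing.

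The closest results concern the number of translates of a $q$-dimensional subspace needed to span an $n$-dimensional *irreducible* representation. Upper bounds are $n/q+q$ for connected algebraic groups [9] and $(n/q)(1+\ln q)+1$ for compact or reductive groups [10]. They do not apply here, since the flow of a linear system of order greater than two is reducible, and since a function may be determined long before the state is. We do use the exchange argument behind the stationarity lemma of [9], which goes back to Ådlandsvik [11] and Nenashev [12].

We first show that robust reconstruction is governed by a chain of invariant subspaces (Section II) and bound the number of samples for the full state (Section III). Our main result, the two-sided bound for arbitrary linear functions, is proved in Section IV. There we also show that both constants are optimal (Section IV-A), that the number is exactly $\lceil\mu\rceil$ for nonresonant eigenvalues (Section IV-B), and that the bounds extend to nondegenerate discrete-time systems (Section IV-C). Section V treats networks with self-loops and generic weights.

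## II. Preliminaries and Setup

Since the effect of a known input can be subtracted, we consider
$$\dot x=Ax,\qquad y=Cx,\qquad z=Fx, \tag{1}$$
with $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{q\times n}$ and $0\ne F\in\mathbb R^{r\times n}$. We write $O(A,C)$ for the observability matrix. The triple $(A,C,F)$ is functionally observable if $\ker O(A,C)\subseteq\ker F$. "Invariant" always means $A$-invariant.

For $T=(t_1,\dots,t_k)\in\mathbb R^k$, let
$$O_{\rm s}(T)=\begin{pmatrix}Ce^{At_1}\\ \vdots\\ Ce^{At_k}\end{pmatrix},\qquad N(T)=\ker O_{\rm s}(T).$$
We call $T$ a sampling sequence if $0\le t_1<\dots<t_k$. The triple is sample-based functionally observable for $T$ if $y(t_1),\dots,y(t_k)$ determine the trajectory of $z$. By [8, Theorem 2], this holds if and only if
$$\operatorname{rank}\begin{pmatrix}O_{\rm s}(T)\\O(A,F)\end{pmatrix}=\operatorname{rank}O_{\rm s}(T). \tag{2}$$

Condition (2) can hold because of exact timing. For instance, if $y$ is a constant $z$ plus unknown sinusoids with odd integer frequencies, then $z=(y(0)+y(\pi))/2$. An arbitrarily small delay of the second sample destroys this cancellation. The following definition excludes such sequences.

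**Definition 1 (Robust sample number).** We say that $k$ samples *suffice robustly* if (2) holds on a nonempty open set of sampling sequences of length $k$. The least such $k$ is denoted by $\kappa=\kappa(A,C,F)$.

The estimator knows the actual sampling instants. Since full column rank is an open condition, $\kappa(A,C,I)$ is simply the least number of samples that can determine the state.

We repeatedly use that a matrix with analytic entries on $\mathbb R^k$ has maximal rank on an open set whose complement has measure zero. Let $n_k=\min_{T\in\mathbb R^k}\dim N(T)$, and call $T$ *regular* if it attains this minimum. Define
$$Z_k=\sum_{T\in\mathbb R^k\text{ regular}}N(T),$$
with $n_0=n$ and $Z_0=\mathbb R^n$.

**Lemma 1.** The subspace $Z_k$ is invariant. Any subspace that contains $N(T)$ for all $T$ in a subset of $\mathbb R^k$ of positive measure contains $Z_k$. In particular, $Z_{k+1}\subseteq Z_k$.

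*Proof.* Shifting all instants by $\tau$ replaces $N(T)$ by $e^{-A\tau}N(T)$ and preserves regularity. This gives invariance.

Next, write the given subspace as $\ker H$. Appending $H$ to $O_{\rm s}(T)$ yields a matrix of rank at most $n-n_k$ on a set of positive measure, and hence everywhere. Thus $HN(T)=0$ for every regular $T$.

Finally, for almost every $T\in\mathbb R^{k+1}$ the first $k$ entries form a regular tuple, so that $N(T)\subseteq Z_k$. ∎

**Proposition 1.** The following statements are equivalent.

1. $k$ samples suffice robustly.
2. Condition (2) holds for almost every $T\in\mathbb R^k$.
3. $FN(T)=0$ on a subset of $\mathbb R^k$ of positive measure.
4. $FZ_k=0$.

*Proof.* Each of 1) and 2) implies 3), and 3) implies 4) by Lemma 1. Since $Z_k$ is invariant, 4) gives $O(A,F)Z_k=0$. Then (2) holds for all regular $T$, which yields 1) and 2). ∎

Hence $k$ instants drawn independently and uniformly from any interval succeed with probability one if $k\ge\kappa$, and with probability zero otherwise. For a single sequence, $FN(T)=0$ is strictly weaker than (2), as shown in [8]. Proposition 1 shows that robustness removes this difference.

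## III. Reconstruction of the full state

The results of this section hold for any pair $(A,C)$. Let $\delta_k=n_{k-1}-n_k$ be the rank gained by the $k$-th sample. For an invariant subspace $V$, a superscript $V$ refers to the system restricted to $V$.

**Lemma 2.**

(a) We have $\delta_{k+1}=\dim CN(T)$ for almost every $T\in\mathbb R^k$. Consequently, $\operatorname{rank}C=\delta_1\ge\delta_2\ge\cdots$, and $\delta_k=0$ for large $k$.

(b) We have $Z_k^V\subseteq Z_k$. If $V=Z_k$ and $j\ge k$, then $n_j^V=n_j$, $\delta_{j+1}^V=\delta_{j+1}$ and $Z_j^V=Z_j$.

*Proof.* (a) By shifting a regular tuple, we see that $(T,0)$ is regular for some $T$, and hence for almost every $T$. The formula follows from $N(T,0)=N(T)\cap\ker C$. Adding an instant can only shrink $N(T)$, which gives monotonicity. Finally, $\sum_k\delta_k\le n$.

(b) The null space of the restricted system is $N(T)\cap V$. It lies in $Z_k$ for almost every $T\in\mathbb R^k$. If $V=Z_k$ and $j\ge k$, it equals $N(T)$ for almost every $T\in\mathbb R^j$. Now apply Lemma 1 to both systems. ∎

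When two consecutive samples gain the same rank, both $\dim Z_k$ and $\dim CZ_k$ can be computed. The first part of the proof adapts [9, Lemma 3.2].

**Lemma 3.** If $k\ge0$ and $\delta_{k+1}=\delta_{k+2}=h$, then
$$\dim CZ_k=h,\qquad \dim Z_k=n_k+kh .$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$, take $(t_1,\dots,t_{2k})$ and put
$$T_j=(t_{j+1},\dots,t_{j+k}),\quad 0\le j\le k,\qquad T_j'=(t_{j+1},\dots,t_{j+k+1}),\quad 0\le j<k.$$
By Lemma 2(a), for almost every choice all the spaces $CN(T_j)$ and $CN(T_j')$ have dimension $h$. Since $N(T_j')\subseteq N(T_j)\cap N(T_{j+1})$, it follows that
$$CN(T_j)=CN(T_j')=CN(T_{j+1}).$$
Hence $CN(T_0)=CN(T_k)$ for almost every pair $(T_0,T_k)$. By Fubini's theorem, there is a fixed subspace $Y$ of dimension $h$ such that $CN(T)=Y$ for almost every $T\in\mathbb R^k$. Lemma 1, applied to the preimage of $Y$ under $C$, gives $CZ_k=Y$.

Now let $V=Z_k$. Then $\delta_1^V=h$, and $\delta_{k+1}^V=h$ by Lemma 2(b). All increments in between therefore equal $h$, so $\dim V=n_k^V+kh=n_k+kh$. ∎

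**Theorem 1.** Suppose that $\dim V\le s\dim CV$ for every invariant subspace $V$. Then $n_K=0$ for some integer $K\le s+(q-1)/2$.

*Proof.* For large $k$, Lemma 3 with $h=0$ gives $CZ_k=0$, and so $Z_k=0$ by assumption. Let $K$ be the least index with $n_K=0$. Then $\delta_K\ge1$.

Let $b\le K$ be the largest index with $\delta_{b-1}=\delta_b$, and put $V=Z_{b-2}$. If there is no such index, put $b=1$ and $V=\mathbb R^n$. With $h=\delta_b$, in both cases
$$\dim CV=h,\qquad\dim V=n_b+bh,$$
where the first case uses Lemma 3.

Put $d=K-b$. The numbers $\delta_{b+1},\dots,\delta_K$ are distinct positive integers with sum $n_b$, so $n_b\ge d(d+1)/2$. The assumption gives $s\ge b+d(d+1)/(2h)$. Therefore
$$K-s\le d-\frac{d(d+1)}{2h}=\frac{h-1}{2}-\frac{(h-d)(h-d-1)}{2h}\le\frac{q-1}{2},$$
since $h\le q$ and the product of two consecutive integers is nonnegative. ∎

## IV. Reconstruction of a function of the state

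Throughout this section, $(A,C,F)$ is functionally observable. For invariant subspaces $U\subsetneq V$, passing from $U$ to $V$ adds $\dim V-\dim U$ unknowns and $\dim CV-\dim CU$ output directions. We compare $\kappa$ with the following ratio of these numbers.

**Definition 2 (Functional dimension ratio).** For a nonzero invariant subspace $V$, let
$$\sigma(V)=\min_{U\subsetneq V}\frac{\dim V-\dim U}{\dim CV-\dim CU},\qquad\text{and set}\qquad \mu=\max_{V:\ FV\ne0}\sigma(V).$$
Here $U$ and $V$ range over invariant subspaces, and a fraction with zero denominator is $+\infty$.

Only finitely many values occur, so the extrema are attained. Functional observability ensures that $FV\ne0$ implies $CV\ne0$, and thus $1\le\mu<\infty$. Ratios of this kind are familiar from Harder–Narasimhan filtrations and from principal partitions of matroids [13].

For $s\ge0$, we write $g_s(V)=\dim V-s\dim CV$.

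**Lemma 4.** If $s\ge\mu$, some invariant subspace $U$ with $FU=0$ maximizes $g_s$ over all invariant subspaces.

*Proof.* Take a maximizer $U$ of least dimension. If $U\neq0$, then $g_s(U')<g_s(U)$ for every invariant $U'\subsetneq U$. This means $\sigma(U)>s\ge\mu$, and hence $FU=0$. ∎

We can now state the main result.

**Theorem 2.** For every functionally observable system (1) with $q$ outputs,
$$\mu-\frac{(q-1)(q-2)}{2q}\ \le\ \kappa\ \le\ \mu+\frac{q-1}{2}. \tag{3}$$

*Proof.* *Upper bound.* Take $U$ from Lemma 4 with $s=\mu$. Consider the induced system with state space $\mathbb R^n/U\neq0$ and output space $\mathbb R^q/CU$. Its invariant subspaces are the spaces $V/U$ with $V\supseteq U$ invariant. The inequality $g_\mu(V)\le g_\mu(U)$ says that this system satisfies the assumption of Theorem 1 with $s=\mu$. Hence, for some $K\le\mu+(q-1)/2$ and almost every $T\in\mathbb R^K$, we have $N(T)\subseteq U\subseteq\ker F$. Proposition 1 gives $\kappa\le K$.

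*Lower bound.* Put $k=\kappa$, and choose an invariant $V$ with $FV\ne0$ and $\sigma(V)=\mu$. Since $Z_k^V\subseteq Z_k\subseteq\ker F$, we have $Z_k^V\ne V$. After restricting the system to $V$, we may therefore assume that
$$\sigma(\mathbb R^n)=\mu,\qquad Z:=Z_k\ne\mathbb R^n .$$
As $\delta_k^Z\le\delta_1^Z=\dim CZ$, there are two cases.

Suppose first that $\delta_k^Z=\dim CZ$. By Lemma 2, $\dim Z=n_k+k\dim CZ$ and $n\le n_k+k\delta_1$. Thus
$$0<n-\dim Z\le k(\delta_1-\dim CZ),$$
which gives $\mu\le k$.

Suppose next that $\delta_k^Z<\dim CZ$. We have $Z_k^Z=Z$, and therefore $Z_{k-1}^Z=Z$. If $\delta_k^Z$ were equal to $\delta_{k+1}^Z$, then Lemma 3 for the restriction to $Z$ would give $\delta_k^Z=\dim CZ$, a contradiction. Hence
$$\delta_{k+1}=\delta_{k+1}^Z\le\dim CZ-2\le\delta_1-2. \tag{4}$$
Let $j\ge k$ be the least index with $\delta_{j+1}=\delta_{j+2}$, and call this common value $l$. Put $h=\delta_1-l$, so that $2\le h\le q$. By Lemma 3, $\dim CZ_j=l$ and
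$$n-\dim Z_j=\sum_{i=1}^j(\delta_i-l).$$
The first $k$ terms are at most $h$. By (4) and the choice of $j$, the remaining terms are distinct positive integers not exceeding $h-2$. Using the proper subspace $Z_j$ in Definition 2, we obtain
$$\mu\le\frac{n-\dim Z_j}{h}\le k+\frac{(h-1)(h-2)}{2h}.$$
The last fraction is nondecreasing on the positive integers, so $h$ may be replaced by $q$. ∎

The gap in (3) does not depend on the system order. For one or two outputs, it leaves only one integer.

**Corollary 1.** If $q\le2$, then $\kappa=\lceil\mu\rceil$. If $q=1$, then $\kappa=\operatorname{rank}O(A,C)$.

*Proof.* For $q\le2$, (3) gives $\mu\le\kappa\le\mu+1/2$. For $q=1$, the finite fractions in Definition 2 come from subspaces $U\subseteq\ker O(A,C)$. Hence $\sigma(V)=\dim V-\dim(V\cap\ker O(A,C))$ whenever $FV\ne0$, and this is largest for $V=\mathbb R^n$. ∎

Thus, with a single output, no nonzero function can be robustly reconstructed from fewer samples than the whole observable part of the state.

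### A. Sharpness of the bounds

**Theorem 3.** Let $q\ge1$. For every $k\ge q$, there is a system with $q$ outputs and $\kappa=k$ that attains the upper bound in (3). For every $k\ge2$, there is such a system that attains the lower bound. In both cases, $(A,C)$ is observable and $A$ is diagonal with distinct negative eigenvalues.

*Proof.* Fix $m\ge q$ and $\varepsilon\in\{0,1\}$, and put $\alpha_j=-2^j$. The states are $x_{ij}$ for $1\le i\le q$ and $i\le j\le m$, together with a further state $\xi$ if $\varepsilon=1$. With the convention $x_{ji}=x_{ij}$ for $i,j\le q$, let
$$\dot x_{ij}=(\alpha_i+\alpha_j)x_{ij},\qquad\dot\xi=(\alpha_1+\alpha_{m+1})\xi,\qquad y_i=\sum_{j=1}^m x_{ij}+\varepsilon\,\mathbf 1_{i=1}\,\xi . \tag{5}$$
The eigenvalues are distinct and no column of $C$ vanishes. Hence the system is observable, and its invariant subspaces are the coordinate subspaces.

*Computation of $\mu$.* View the columns $e_i+e_j$ and $e_i$ of $C$ as edges and loops on $q$ vertices. They form a complete graph with $m-q+1$ loops at each vertex and $\varepsilon$ further loops. The function
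$$f(h)=m-q+1+\frac{h-1}{2}+\frac{\varepsilon}{h}$$
is nondecreasing on the positive integers, and $n=qf(q)$.

Consider a connected subgraph on $h$ vertices. If it has a loop, its columns have rank $h$ and number at most $hf(h)$. Otherwise, they have rank at least $h-1$ and number at most $h(h-1)/2\le(h-1)f(q)$. Summing over components gives $\dim V\le f(q)\dim CV$ for every invariant $V$, with equality for $V=\mathbb R^n$. Consequently, $\sigma(V)\le f(q)=\sigma(\mathbb R^n)$, and $\mu=f(q)$ for every $F\ne0$.

For the remaining steps, note that
$$\eta_i(t):=e^{-\alpha_it}y_i(t)=\sum_{j=1}^m x_{ij}(0)e^{\alpha_jt}+\varepsilon\,\mathbf 1_{i=1}\,\xi(0)e^{\alpha_{m+1}t}.$$
Recall also that a nontrivial combination of $p$ distinct real exponentials has at most $p-1$ real zeros (see, e.g., [6]).

*Upper bound.* Take $\varepsilon=0$, $m=k$ and $F=I$, so that $\mu=k-(q-1)/2$. For any $k-1$ distinct instants, some nontrivial sum $\sum_{j=1}^k w_je^{\alpha_jt}$ vanishes at all of them, and necessarily $w_1\ne0$. The nonzero initial state $x_{ij}(0)=w_iw_j$ then produces zero samples. Hence $\kappa\ge k$, and (3) forces equality.

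*Lower bound.* Take $\varepsilon=1$, $m=k+q-2$ and $z=\xi$, so that $\mu=k+(q-1)(q-2)/(2q)$. Fix any $k$ distinct instants. The set $J=\{1\}\cup\{q+1,\dots,m+1\}$ has $k$ elements. Hence there are linear combinations $L,L'$ of the evaluations at these instants such that
$$L(e^{\alpha_jt})=\mathbf 1_{j=m+1},\qquad L'(e^{\alpha_jt})=\mathbf 1_{j=1}\qquad(j\in J).$$
For $j\le q$, put $u_j=L(e^{\alpha_jt})$ and $u_j'=L'(e^{\alpha_jt})$. Since $x_{ij}=x_{ji}$ and $u_1'=1$,
$$\sum_{i=1}^q\big(u_i'L(\eta_i)-u_iL'(\eta_i)\big)=\sum_{i,j\le q}x_{ij}(0)(u_i'u_j-u_iu_j')+\xi(0)=\xi(0).$$
Thus the samples determine $z$. Hence $\kappa\le k$, and (3) forces equality. ∎

For $k=2$, the last construction recovers one mode of a system of order $q(q+1)/2+1$ from any two samples, although $\mu$ is about $q/2$.

**Remark 1.** Take $m=q$ and $\varepsilon=0$ in (5), with rationally independent $\alpha_i$. Keep only the states $x_{ii}$ and those $x_{ij}$ for which $ij$ is an edge of a given graph. Then $N(T)$ consists of the symmetric matrices $X$ with this pattern that satisfy $XP=0$, where $P=(e^{\alpha_it_j})_{i,j}$. After a diagonal scaling, these are the equilibrium stresses of a bar framework in $\mathbb R^{k-1}$, which is generic for almost every $T$ (cf. the correspondence in [14]). An exact formula for $\kappa$ valid for all systems would therefore characterize the generically stress-free graphs in every dimension.

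### B. Nonresonant systems

The eigenvalues in (5) satisfy additive relations. We now show that any deviation from $\lceil\mu\rceil$ requires such a relation.

**Definition 3 (Nonresonance).** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$, listed with multiplicity, are *nonresonant* if $\sum_{i\in I}\lambda_i\ne\sum_{i\in J}\lambda_i$ for all distinct index sets $I,J$ with $|I|=|J|\le q$.

Nonresonant eigenvalues are distinct. Let $v_1,\dots,v_n$ be corresponding eigenvectors, and let $\rho(J)$ be the rank of the vectors $Cv_i$, $i\in J$. We call $J$ *independent* if $\rho(J)=|J|$.

**Lemma 5.** For nonresonant eigenvalues, the vectors $O_{\rm s}(T)v_i$, $i\in J$, are linearly independent for almost every $T\in\mathbb R^k$ if and only if $J$ is a union of $k$ independent sets.

*Proof.* Select $|J|$ rows, and let $R_j$ be those taken from the $j$-th sample. By Laplace expansion, the corresponding minor is
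$$\sum\pm\prod_{j=1}^k\Big[\det\big((Cv_i)_a\big)_{a\in R_j,\,i\in J_j}\ \exp\Big(t_j\sum_{i\in J_j}\lambda_i\Big)\Big].$$
The sum runs over the ordered partitions $(J_1,\dots,J_k)$ of $J$ with $|J_j|=|R_j|$. By nonresonance, different partitions give different, and hence linearly independent, exponential functions of $T$. Thus some minor is not identically zero exactly when some partition consists of independent sets. ∎

**Theorem 4.** If the eigenvalues of $A$ are nonresonant, then $\kappa=\lceil\mu\rceil$.

*Proof.* The matroid union theorem [15, Ch. 42] states that the largest union of $k$ independent sets has size $\min_J(n-|J|+k\rho(J))$. By Lemma 5, therefore, $n_k=\max_J(|J|-k\rho(J))$.

If $J$ is a maximizer, so is the index set $\bar J$ of the conjugate eigenvalues. By submodularity of $\rho$, so is $J\cap\bar J$. Index sets closed under conjugation correspond to the real invariant subspaces, and hence
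$$n_k=\max_{V\text{ invariant}}g_k(V). \tag{6}$$
The same formula holds for every restriction of the system.

Let $k\ge\mu$, and take $U$ from Lemma 4 with $s=k$. Since $O_{\rm s}(T)$ maps $U$ into $(CU)^k$, we have $\dim(N(T)\cap U)\ge g_k(U)=n_k$. For regular $T$, this gives $N(T)\subseteq U\subseteq\ker F$. Thus $\kappa\le k$.

Let $k<\mu$, and take an invariant $V$ with $FV\ne0$ and $\sigma(V)>k$. Then $V$ is the only maximizer of $g_k$ among its invariant subspaces. For $Z=Z_k^V$, Lemma 2(b) and (6) give $n_k^Z=n_k^V=g_k(V)$. Applying (6) to $Z$ shows that $Z$ contains such a maximizer, so $Z=V$. Hence $V\subseteq Z_k$, which gives $FZ_k\ne0$ and $\kappa>k$. ∎

### C. Discrete-time systems

For $x(t+1)=Ax(t)$, the matrix $O_{\rm s}(T)$ is formed with $A^{t_i}$ in place of $e^{At_i}$, and (2) remains the criterion [8]. Here we replace "almost every" by a density statement.

**Corollary 2.** Let $(A,C,F)$ be functionally observable with $A$ invertible. Suppose that the multiplicative group $\Gamma$ generated by the numbers $\lambda_i/|\lambda_i|$ contains no root of unity other than $1$. Then there is an integer $\kappa$ satisfying (3) with the following property. As $M\to\infty$, the fraction of tuples in $\{0,\dots,M\}^k$ that satisfy (2) is $1-O(1/M)$ if $k\ge\kappa$, and $O(1/M)$ if $k<\kappa$.

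*Proof.* The group $\Gamma$ is free abelian, so there is a homomorphism $\theta:\Gamma\to\mathbb R$ with $e^{\mathrm i\theta(\gamma)}=\gamma$. The logarithms $\ln|\lambda_i|+\mathrm i\theta(\lambda_i/|\lambda_i|)$ respect conjugation. They therefore define a real matrix $L$ with $e^L=A$, and $L$ and $A$ are polynomials in each other. The two matrices have the same invariant subspaces, so $\kappa=\kappa(L,C,F)$ satisfies (3).

It remains to show that both matrices in (2) attain their maximal rank over $\mathbb R^k$ at all but $O(M^{k-1})$ of the integer tuples. A minor that is not identically zero is a sum of terms $p(T)e^{\omega_1t_1+\dots+\omega_kt_k}$. Here $p$ is a polynomial, and each $\omega_j$ lies in the additive group generated by the eigenvalues of $L$. For $\omega$ in this group, $e^\omega$ is a root of unity only if $\omega=0$.

In each variable, the minor is thus a linear recurrence sequence of bounded order in which no quotient of distinct characteristic roots is a root of unity. By Schmidt's theorem [16], a nonzero sequence of this kind has a number of zeros bounded in terms of its order. Expand the minor in the functions $t_k^je^{\omega t_k}$ and select a coefficient that is not identically zero. By induction on $k$, this coefficient vanishes for $O(M^{k-2})$ choices of $t_1,\dots,t_{k-1}$. Every other choice leaves boundedly many zeros in $t_k$, which gives the claim. ∎

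## V. Application to target nodes in networks

### A. A matching criterion

Consider a directed graph on the nodes $1,\dots,n$ and the continuous-time system (1). The entry $A_{ij}$ is a free weight if $j\to i$ is an edge or $i=j$, and is zero otherwise. The rows of $C$ and $F$ are the unit vectors of the sensor nodes and the target nodes, respectively.

A set $J$ of nodes is *$k$-assignable* if each of its nodes can be assigned to a sensor reachable from it, with at most $k$ nodes per sensor. Paths of length zero are allowed, and the paths need not be disjoint.

**Theorem 5.** For almost all weights, $k$ samples suffice robustly if and only if every target node belongs to every $k$-assignable set of maximum size.

*Proof.* Let $m$ be this maximum size, and let $M_i$ be $O_{\rm s}(T)$ with the row $e_i^\top$ appended. These matrices are analytic in the weights and in $T$. By Proposition 1 and Fubini's theorem, it suffices to prove two claims: $O_{\rm s}$ has maximal rank $m$, and $M_i$ has maximal rank $m$ exactly when $i$ lies in every maximum assignable set.

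The entry $(e^{At})_{ai}$ vanishes unless $a$ is reachable from $i$. A nonzero term in a nonzero minor therefore shows that every linearly independent set of columns of $O_{\rm s}$ is assignable. Hence $\operatorname{rank}O_{\rm s}\le m$. If $i$ lies in every maximum set, the other columns have rank at most $m-1$, and so $\operatorname{rank}M_i\le m$.

For the reverse inequalities, fix a maximum set $J$. Send one unit of flow from each node of $J$ to its sensor, and cancel directed cycles. By flow decomposition, $J$ is still assignable in the acyclic subgraph that supports the resulting flow. Set all other off-diagonal weights to zero. For generic values of the remaining weights, the eigenvalues $\lambda_i=A_{ii}$ are nonresonant, with eigenvectors
$$(v_i)_a=\sum_{P:\,i\to a}w(P)\prod_{u\in P\setminus\{i\}}\frac1{\lambda_i-\lambda_u}. \tag{7}$$
The sum runs over paths, and $w(P)$ is the product of the edge weights.

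We show that a set $I$ is generically independent if it can be assigned bijectively to a set $R$ of sensors, say by $\pi$. We may assume that $\pi$ fixes $I\cap R$, since assignments $i\mapsto a$, $a\mapsto b$ can be replaced by $a\mapsto a$, $i\mapsto b$. For each $i\in I\setminus R$, multiply $v_i$ by $\lambda_i-\lambda_{\pi(i)}$ and let $\lambda_i\to\lambda_{\pi(i)}$.

In (7), only paths through $\pi(i)$ survive. The limit is therefore $\gamma_iv_{\pi(i)}$, where $v_{\pi(i)}$ is given by (7) at the limiting values. The factor $\gamma_i$ is a nonzero polynomial in the edge weights, because distinct paths from $i$ to $\pi(i)$ give distinct monomials. Moreover, the matrix $((v_a)_b)_{a,b\in R}$ is unitriangular in a topological order. Hence $\det((v_i)_b)_{i\in I,\,b\in R}$ is not identically zero, as required.

It follows that $J$ is generically a union of $k$ independent sets. By Lemma 5, the vectors $O_{\rm s}(T)v_j$, $j\in J$, are linearly independent for almost every $T$, so the rank $m$ is attained. If $i\notin J$, then $N(T)$ contains a vector of the form $v_i-\sum_{j\in J}c_jv_j$. Since $Z_k$ is invariant and the eigenvalues are distinct, $v_i\in Z_k$. As $e_i^\top v_i=1$, we get $\operatorname{rank}M_i=m+1$ for some regular $T$. ∎

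The criterion can be tested by bipartite matching.

### B. Example

Consider the cascade $1\to2\to\dots\to24$ with generic weights and sensors at the nodes $4,5,6,22,23,24$. Its observability index is $16$, because node $7$ is at distance $15$ from the nearest sensor downstream.

For $k=2$, every maximum assignment fills the sensors $4,5,6$ with the nodes $1,\dots,6$. For $k=1$, any one of these nodes can be left out. Hence each of them has $\kappa=2$.

For $k\le5$, the last three sensors can be filled while leaving out any prescribed node among $7,\dots,24$. For $k=6$, all nodes are assignable. Hence each of the nodes $7,\dots,24$, like the full state, has $\kappa=6$.

## VI. Conclusion

For functionally observable continuous-time linear systems, we determined the number of samples needed for robust reconstruction up to additive constants that depend only on the number of outputs, and we showed that these constants are optimal. The number equals $\lceil\mu\rceil$ for at most two outputs and for nonresonant eigenvalues. For networks with self-loops and generic weights, it is given by a matching problem. All of these results concern exact reconstruction from noise-free samples. How the conditioning improves with samples beyond the first $\kappa$ remains to be studied.

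## References

[1] T. Fernando, H. Trinh, and L. Jennings, "Functional observability and the design of minimum order linear functional observers," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[2] A. N. Montanari, C. Duan, L. A. Aguirre, and A. E. Motter, "Functional observability and target state estimation in large-scale networks," *Proc. Natl. Acad. Sci. USA*, vol. 119, 2022.

[3] L. Y. Wang, C. Li, G. G. Yin, L. Guo, and C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] S. Zeng and F. Allgöwer, "A general sampled observability result and its applications," *Proc. IEEE Conf. Decis. Control*, 2016.

[5] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based observability of linear discrete-time systems," *Proc. IEEE Conf. Decis. Control*, 2022.

[6] P.-A. Absil, I. Cojuhari, I. Fiodorov, and A. L. Tits, "Strong versions of impulsive controllability and sampled observability," *Automatica*, vol. 169, 111865, 2024.

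[7] J. Baranowski, "Beyond observability: Sharp sample bounds for minimax state reconstruction," arXiv:2610.26326, 2026.

[8] I. Krauss, V. G. Lopez, and M. A. Müller, "On sample-based functional observability of linear systems," *IEEE Control Syst. Lett.*, 2025.

[9] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335, 2023.

[10] U. Jezernik and Š. Špenko, "Additive diameters and covering complexity of irreducible representations," arXiv:2609.03882, 2026.

[11] B. Ådlandsvik, "Varieties with an extremal number of degenerate higher secant varieties," *J. Reine Angew. Math.*, vol. 392, 1988.

[12] G. Nenashev, "A note on Fröberg's conjecture for forms of equal degrees," *C. R. Math.*, vol. 355, 2017.

[13] S. Fujishige, "Theory of principal partitions revisited," in *Research Trends in Combinatorial Optimization*. Springer, 2009.

[14] E. Gross and S. Sullivant, "The maximum likelihood threshold of a graph," *Bernoulli*, vol. 24, 2018.

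[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Math.*, vol. 182, 1999.
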